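# Worst-case false alarms in monitoring penalized linear models with drifting covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the largest false alarm probability of a residual CUSUM monitor when the regression coefficients stay constant but the covariates drift. We assume an oracle fit with $l$ active variables, vanishing historical leverages, and i.i.d. errors of finite variance. The incoming covariates are independent and exogenous, and their active second moment matrices are at most $\kappa^2\ge1$ times the historical one. The horizon is $N$ times the historical sample size, which tends to infinity first. The smallest valid critical value is bounded in $l$ for finite $N$, is $\kappa\sqrt l+O(1)$ for $N=\infty$, and is asymptotic to $\kappa\{l(1-(\log N)^{-2/l})\}^{1/2}$ when both $l$ and $N$ grow. For $N\to\infty$ and $l\ge\log N$ we obtain a Gumbel law with explicit constants, attained when the cumulative covariate mean follows logarithmic spirals. The main tool is a maximal inequality, with the best constant, for running averages of arbitrarily correlated Gaussian variables. Its proof uses hyperbolic geometry.

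**KEYWORDS** Sequential changes; Covariate drift; SCAD; Gaussian maximal inequality; Crofton formula

## 1. INTRODUCTION

A regression model can be monitored by estimating it from a historical sample and accumulating the residuals of the later observations. This framework is due to Chu, Stinchcombe, and White (1996). Horváth et al. (2004) obtained the null limit of the weighted cumulative sum (CUSUM) of residuals when the model has an intercept and the empirical moments of the regressors stabilize. Their limit does not depend on the number of regressors. Later work includes the detectors of Gösmann, Kley, and Dette (2021) and the nonparametric procedure of Bastian, Kutta, and Langer (2026), both for stationary regressors. Aue and Kirch (2024) review the field.

For sparse models, Ciuperca (2015) used residuals from the adaptive LASSO. Ratnasingam and Ning (2021) used the smoothly clipped absolute deviation (SCAD) estimator of Fan and Li (2001). Two features of their article prompt our question. First, although their detector is scalar, they calibrate it with an $l$-dimensional Wiener process, where $l$ is the number of selected variables. This gives critical values of order $\sqrt{\log l}$. Second, their regularity conditions do not fix the future covariate means, and in their simulated alternatives these means move together with the coefficients. If only the covariates move, the null hypothesis is true. *How must the critical value depend on $l$ if the monitor is to keep its level under such drift?*

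We show that the answer depends on the horizon. Closed-ended monitoring admits a critical value free of $l$, whereas open-ended monitoring needs order $\sqrt l$. We also find the transition between these regimes, asymptotically least favourable drifts, and an integral test for open-ended boundaries that work in every dimension.

It is known that residual partial sums have design-dependent limits under a specified trend (MacNeill 1978; Ploberger and Krämer 1996). It is also known that refitting after every observation removes this dependence for normal errors (Brown, Durbin, and Evans 1975). We keep the fit frozen and maximize over all drifts, a problem that we have not found in the literature.

The problem reduces to one about running averages of Gaussian variables with unrestricted correlations. We prove that if $\xi_1,\dots,\xi_n$ are centered and jointly Gaussian with variances at most one, then for every $u>0$,

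$$P\Big(\max_{k\le n}\frac{|\xi_1+\dots+\xi_k|}{k+1}>u\Big)\le\frac{\log(2n+1)}{\pi\sqrt e}\,\frac{e^{-u^2/2}}{u}.\tag{1.1}$$

The closest earlier tool is the tube bound of Hotelling (1939), Davies (1977), and Naiman (1986), which involves the length of a curve on a sphere. It ignores the loss of variance that a running average suffers when it changes direction, and so misses the factor $1/u$ in (1.1). Measuring length in hyperbolic space accounts for this loss and gives the best constant.

Section 2 contains the model and assumptions, and Section 3 the results. Section 4 applies them to existing critical values, and Section 5 concludes. All proofs are in the Appendix.

## 2. SCAD PENALIZED REGRESSION WITH DRIFTING COVARIATES

We work throughout under the null hypothesis

$$Y_i=x_i^\top\beta_0+\mathcal E_i,\qquad i=1,2,\dots$$

The first $m$ observations form the historical sample, and the next $T_m$ are monitored. The dimension, the design, and $\beta_0$ may depend on $m$. Let $\hat\beta_m$ be the historical SCAD estimator, let $\mathcal A$ be the support of $\beta_0$, and put

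$$l_m=|\mathcal A|,\qquad C_m=\frac1m\sum_{i=1}^m x_{i,\mathcal A}x_{i,\mathcal A}^\top,\qquad z_i=C_m^{-1/2}x_{i,\mathcal A}.$$

Norms are Euclidean. We assume the following.

**A1.** The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**A2.** The historical design is nonrandom, $C_m$ is nonsingular, and $\max_{i\le m}\|z_i\|^2/m\to0$.

**A3.** With probability tending to one, $\hat\beta_m$ has support $\mathcal A$ and equals the least squares estimator on $\mathcal A$.

**A4.** $l_m\to l\in\{1,2,\dots,\infty\}$. Either $T_m/m\to N\in(0,\infty)$ or $T_m=N=\infty$.

Assumption A3 is the oracle property; Kim, Choi, and Oh (2008) give sufficient conditions. We use no other feature of SCAD, so ordinary least squares is also covered.

Fix $\kappa\ge1$. Let $\mathcal D_m$ be the class of laws under which $x_{m+1},x_{m+2},\dots$ are independent of each other and of the errors, and

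$$E\,x_{i,\mathcal A}x_{i,\mathcal A}^\top\preceq\kappa^2C_m\quad\text{for all }i>m.\tag{2.1}$$

Our lower bounds use Gaussian covariates with equality in (2.1). For $\kappa=1$ they therefore hold although the second moment matrix never changes.

## 3. SEQUENTIAL CHANGE-POINT PROBLEM

Let $\hat{\mathcal E}_i=Y_i-x_i^\top\hat\beta_m$ and $\hat\sigma_m^2=(m-p^*)^{-1}\sum_{i\le m}\hat{\mathcal E}_i^2$, where $p^*$ is the size of the fitted model. Fix $\gamma\in[0,1/2)$. The monitor with critical value $c$ raises an alarm if $\Omega>c$, where

$$\Omega=\sup_{1\le k\le T_m}\frac{\big|\sum_{i=m+1}^{m+k}\hat{\mathcal E}_i\big|}{\hat\sigma_m\sqrt m\,g(k/m)},\qquad g(t)=(1+t)^{1-\gamma}t^\gamma.$$

Let $\mathcal K_l$ be the set of 1-Lipschitz curves $a:[0,\infty)\to\mathbb R^l$ with $a(0)=0$, where $\mathbb R^\infty$ means $\ell_2$. Such a curve represents the standardized cumulative mean of the incoming covariates. Let $Z$ have $l$ independent standard normal coordinates, and let $W$ be an independent scalar Wiener process. Write $V_a(t)=\langle a(t),Z\rangle$, taking a continuous version, and define

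$$\Omega_N(a)=\sup_{0<t<N}\frac{|W(t)+\kappa V_a(t)|}{g(t)},\qquad \Pi_{l,N}(c)=\sup_{a\in\mathcal K_l}P(\Omega_N(a)>c).$$

**Theorem 3.1.** *Under A1–A4, at every continuity point $c>0$ of $\Pi_{l,N}$,*

$$\lim_{m\to\infty}\ \sup_{\mathcal D_m}P(\Omega>c)=\Pi_{l,N}(c).$$

For a fixed $\alpha\in(0,1)$, the infimum of the asymptotically valid critical values is therefore

$$c_\alpha(l,N)=\inf\{c:\Pi_{l,N}(c)\le\alpha\}.$$

The remaining theorems concern this limit problem. Set

$$\psi(u)=\frac{e^{-(1+u^2)/2}}{\pi u}.$$

**Theorem 3.2.** *For every $a\in\mathcal K_\infty$ and all finite $u,\theta,N>0$,*

$$P\Big(\sup_{0\le t\le N}\frac{|V_a(t)|}{\theta+t}>u\Big)\le\psi(u)\log\Big(1+\frac{2N}\theta\Big).\tag{3.1}$$

*This statement becomes false, even for planar curves, if the right side is multiplied by any constant less than one.*

To obtain (1.1), represent $\xi_i$ as $\langle\mu_i,Z\rangle$ with $\|\mu_i\|\le1$, and let $a$ have velocity $\mu_i$ on $(i-1,i)$.

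### 3.1. Open-Ended Procedure

Let $\chi_l$ be the norm of a standard normal vector in $\mathbb R^l$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *For every finite $l$ and every $c>0$, $\Pi_{l,\infty}(c)\ge P(\kappa\chi_l>c)$. In particular $\Pi_{\infty,\infty}\equiv1$. As $l\to\infty$,*

$$c_\alpha(l,\infty)=\kappa\Big\{\sqrt l+\frac{\Phi^{-1}(1-\alpha)}{\sqrt2}\Big\}+o(1).$$

Thus no multiple of $g$ is valid in every dimension. The next result determines how much faster a boundary must grow.

**Theorem 3.4.** *Let $u:(0,\infty)\to[1,\infty)$ be nondecreasing. Let $B_T(a)$ be the event that $|W(t)+\kappa V_a(t)|>\kappa u(t)g(t)$ for some $t\ge T$. If*

$$\int_1^\infty\frac{e^{-u(t)^2/2}}{t\,u(t)}\,dt<\infty,\tag{3.2}$$

*then $\sup_{a\in\mathcal K_\infty}P(B_T(a))\to0$ as $T\to\infty$. Otherwise some $a\in\mathcal K_\infty$ has $P(B_T(a))=1$ for every $T$.*

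For example, if $u(t)^2=2\log\log t+b\log\log\log t$ for large $t$, then (3.2) holds exactly when $b>1$. In Kolmogorov's test for the Wiener process, $u(t)$ appears in the numerator and the threshold is $b>3$.

### 3.2. Closed-Ended Procedure

**Theorem 3.5.** (i) *There is a constant $M_\gamma$, depending only on $\gamma$, such that for all $l\le\infty$, $N<\infty$, and $u>0$,*

$$\Pi_{l,N}(\kappa u)\le M_\gamma\,\psi(u)\log(2+N).$$

(ii) *Suppose that $u\to\infty$, $\log N/\log u\to\infty$, and $l\ge2\lceil\log N/(\pi u)\rceil$. Then*

$$-\log\{1-\Pi_{l,N}(\kappa u)\}\sim\psi(u)\log N.$$

(iii) *If $N\to\infty$ and $l\ge\log N$, then*

$$\frac{c_\alpha(l,N)^2}{\kappa^2}=2\log\log N-\log\log\log N-\log(2e\pi^2)-2\log\log\frac1{1-\alpha}+o(1).$$

Part (iii) is a worst-case counterpart of the theorem of Darling and Erdős (1956). The lower bounds are attained by arcs of logarithmic spirals, along which the covariate mean turns through about $1/u$ radians per unit of logarithmic time. In (ii), two active variables suffice when $\log N\le\pi u$. Logarithmic spirals also arise in planar search problems (Baeza-Yates, Culberson, and Rawlins 1993).

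Part (i) and Theorem 3.4 together give a dimension-free open-ended boundary. If (3.2) holds and $u_0$ is large enough, every limit process crosses $\kappa\max\{u_0,u(t)\}g(t)$ with probability at most $\alpha$.

The last theorem connects the two procedures.

**Theorem 3.6.** *If $l\to\infty$ and $N\to\infty$ through finite values, at any relative rate, then*

$$c_\alpha(l,N)^2\sim\kappa^2\,l\,\big\{1-(\log N)^{-2/l}\big\}.$$

**Remark 3.1.** Like the model of Ratnasingam and Ning (2021), the class $\mathcal D_m$ does not force any covariate to be constant. Requiring an intercept makes the class smaller, so all upper bounds persist. The lower bounds are stated for the full class.

## 4. CONSEQUENCES FOR EXISTING CRITICAL VALUES

Suppose that the model has an active intercept and that the incoming second moment matrices equal $C_m$. Then we may take $\kappa=1$, and $a$ is a straight line of unit speed. The process $\{W(t)+tZ_1\}/(1+t)$ is a Wiener process at time $t/(1+t)$. The proof of Theorem 3.1 thus recovers the one-dimensional limit of Horváth et al. (2004), for every $l$. In this case the $l$-dimensional law in Theorem 3.1 of Ratnasingam and Ning (2021) is not the null limit when $l\ge2$, although it gives conservative critical values.

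Now allow drift. For a fixed finite $N$, their critical values of order $\sqrt{\log l}$ have worst-case false alarm probability tending to **zero** as $l\to\infty$, by Theorem 3.5(i). For $N=\infty$ this probability tends to **one**, by Theorem 3.3.

As an example, their Table 1 gives $c=2.4867$ for $\gamma=0$ and $\alpha=0.05$, and their first simulation model has six active variables. Even with $\kappa=1$,

$$\Pi_{6,\infty}(c)\ge e^{-c^2/2}\big(1+c^2/2+c^4/8\big)>0.40.$$

This is a statement about an unlimited horizon. By Theorem 3.5(i), the worst-case probability grows at most logarithmically in $N$.

## 5. CONCLUSION

Under the oracle property and the drift condition (2.1), the critical value of a frozen residual monitor must be of order $\kappa\min(l,\log\log N)^{1/2}$ when $l$ and $N$ are large. A finite horizon therefore gives protection against covariate drift that does not deteriorate with the number of selected variables.

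Our sharp formulas are asymptotic, with $m\to\infty$ taken first. We have not identified the maximizing curve for fixed $l$, $N$, and $c$, nor studied finite samples numerically. Covariates that react to past errors, and fits without the oracle property, are not covered.

## APPENDIX: PROOFS OF THEOREMS

Below, $C$ denotes positive constants depending at most on $\gamma$, and $e_\phi=(\cos\phi,\sin\phi)$. We have

$$\max(t,t^\gamma)\le g(t)\le1+t,\qquad \int_0^\infty g(t)^{-2}dt=\frac1{1-2\gamma}.$$

Also, $\psi(v)\sim\psi(u)$ whenever $u\to\infty$ and $u(v-u)\to0$.

Suppose that $Z$ is any centered vector with identity covariance. Then $E\int_0^K\langle a'(t),Z\rangle^2dt\le K$, and the Cauchy–Schwarz inequality gives

$$|V_a(t)-V_a(s)|\le R\,|t-s|^{1/2}\quad(0\le s,t\le K),\qquad ER^2\le K.\tag{A.1}$$

We use the following facts about a centered Gaussian vector $X$. They extend to continuous processes by approximation with finitely many times.

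* **Slepian (1962).** Increasing the covariances while keeping the variances fixed cannot increase $P(\max_iX_i>u)$.
* **Anderson (1955).** If $B$ is symmetric and convex and $X'$ is independent of $X$, then $P(X+X'\in B)\le P(X\in B)$.
* **Royen (2014).** For closed symmetric convex sets $B_j$, $P(X\in\bigcap_jB_j)\ge\prod_jP(X\in B_j)$.
* **Borell–TIS** (Adler and Taylor 2007). If all variances are at most $\varrho$, then $P(\max_i|X_i|>E\max_i|X_i|+x)\le e^{-x^2/(2\varrho)}$ for $x>0$.

**Proof of Theorem 3.1.** By A3 we may replace $\hat\beta_m$ by the least squares estimator on $\mathcal A$, and then take $\sigma=1$. Put $Z_m=-m^{-1/2}\sum_{i\le m}z_i\mathcal E_i$, which has identity covariance. By A2, $l_m=m^{-1}\sum_{i\le m}\|z_i\|^2=o(m)$. Hence

$$\hat\sigma_m^2=\frac{\sum_{i\le m}\mathcal E_i^2-\|Z_m\|^2}{m-l_m}\to1\quad\text{in probability}.$$

Take any sequence of laws in $\mathcal D_m$. Define $W_m$ and $a_m$ by linear interpolation of

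$$W_m(k/m)=\frac1{\sqrt m}\sum_{i=m+1}^{m+k}\mathcal E_i,\qquad a_m(k/m)=\frac1{\kappa m}\sum_{i=m+1}^{m+k}Ez_i.$$

Condition (2.1) gives $\|Ez_i\|\le\kappa$, so $a_m\in\mathcal K_{l_m}$. We have

$$\frac1{\sqrt m}\sum_{i=m+1}^{m+k}\hat{\mathcal E}_i=W_m(k/m)+\kappa\langle a_m(k/m),Z_m\rangle+R_{m,k},$$

where $R_{m,k}=m^{-1}\sum_{i=m+1}^{m+k}(z_i-Ez_i)^\top Z_m$. The Hájek–Rényi inequality, applied conditionally on $Z_m$, yields

$$P\Big(\sup_k\frac{|R_{m,k}|}{g(k/m)}>\epsilon\Big)\le\frac{\kappa^2l_m}{\epsilon^2m^2}\sum_{k\ge1}g(k/m)^{-2}\le\frac{\kappa^2l_m}{\epsilon^2(1-2\gamma)m}\to0.$$

The same inequality shows that the supremum of $|W_m(k/m)|/g(k/m)$ over $k/m\notin[\delta,1/\delta]$ tends to zero in probability as $\delta\to0$, uniformly in $m$.

Let $N<\infty$, and suppose that for some $a\in\mathcal K_l$,

$$\langle a_m(s),a_m(t)\rangle\to\langle a(s),a(t)\rangle\quad\text{for all }s,t.\tag{A.2}$$

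By A2 and Lindeberg's theorem, the finite-dimensional laws of $\langle a_m,Z_m\rangle$ converge to those of $V_a$. The bound (A.1) gives tightness on compact intervals. It also makes times $t\le\delta$ negligible after division by $g$. Since $W_m$ is independent of $Z_m$, Donsker's theorem now gives $\Omega\Rightarrow\Omega_N(a)$.

The kernels on the left of (A.2) are locally bounded and equicontinuous. Any subsequential limit is the Gram kernel of a curve in $\mathcal K_l$. Hence

$$\limsup_m\sup_{\mathcal D_m}P(\Omega>c)\le\Pi_{l,N}(c-).\tag{A.3}$$

Conversely, given $a\in\mathcal K_l$, let $\mu_{m+k}$ consist of the first $l_m$ coordinates of $\kappa m\{a(k/m)-a((k-1)/m)\}$. Take independent $z_i\sim N(\mu_i,\kappa^2I-\mu_i\mu_i^\top)$. Then (2.1) holds with equality, and (A.2) holds. Thus for every $c$,

$$\liminf_m\sup_{\mathcal D_m}P(\Omega>c)\ge\Pi_{l,N}(c).\tag{A.4}$$

Now let $N=\infty$. Inequality (A.4) follows from $\Pi_{l,\infty}=\sup_{N<\infty}\Pi_{l,N}$. If $l=\infty$, (A.3) is trivial by Theorem 3.3, whose proof does not use the present theorem. If $l<\infty$, Skorokhod's representation and the bounds above give versions with

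$$\sup_k\frac{|W_m(k/m)-W(k/m)|}{g(k/m)}+\|Z_m-Z\|=o_P(1).$$

Since $\|a_m\|\le g$, we get $\Omega\le\Omega_\infty(a_m)+o_P(1)$, which implies (A.3). □

For Theorem 3.2 we give the open unit ball the hyperbolic metric of the Klein model,

$$\cosh d(y,y')=\frac{1-\langle y,y'\rangle}{\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}}.$$

In the plane, the geodesics are the chords $\langle y,e_\phi\rangle=\tanh\rho$ with $\rho\ge0$. Crofton's formula says that, under the measure $\cosh\rho\,d\rho\,d\phi$, the geodesics separating $y$ from $y'$ have measure $2d(y,y')$ (Santaló 1976, Chapter 17). With $G(h)=h/\sqrt{1-h^2}$, so that $G(\tanh\rho)=\sinh\rho$, this reads

$$\int_0^{2\pi}\big|G(\langle y,e_\phi\rangle_+)-G(\langle y',e_\phi\rangle_+)\big|\,d\phi=2d(y,y').\tag{A.5}$$

**Lemma A.1.** *Let $y_0,\dots,y_n$ lie in the open unit ball of a Euclidean space, with $y_0=y_n=0$. Then for every $u>0$,*

$$P\big(\max_i\langle y_i,Z\rangle>u\big)\le\frac{\psi(u)}2\sum_{i=1}^nd(y_{i-1},y_i).$$

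**Proof.** Both sides are continuous in the points. Enlarging the space if necessary, we may assume that $y_1,\dots,y_{n-1}$ are nonzero and that the angles between consecutive ones lie in $(0,\pi)$.

*Step 1: unfolding.* Choose real numbers $\phi_1<\dots<\phi_{n-1}$ whose successive differences are these angles. Put $\tilde y_i=\|y_i\|e_{\phi_i}$, and define on the whole real line

$$f_i(\phi)=\langle\tilde y_i,e_\phi\rangle\,\mathbf 1\{|\phi-\phi_i|<\pi/2\},\qquad f_0=f_n=0.$$

Let $A_i=\{\langle y_i,Z\rangle>u\}$, and let $q(h)=(2\pi)^{-1}e^{-u^2/(2h^2)}$ with $q(0)=0$. We claim that for $1\le j\le j'\le n-1$,

$$P\Big(\bigcup_{i=j}^{j'}A_i\Big)\le\int_{\mathbb R}q\big(\max_{j\le i\le j'}f_i(\phi)\big)\,d\phi,\tag{A.6}$$

with equality when $j=j'$. We use induction on $j'-j$.

Suppose first that $\phi_{j'}-\phi_j\le\pi$; this includes the case $j'-j\le1$. The supports of $f_j,\dots,f_{j'}$ lie in an interval of length $2\pi$. By polar coordinates, the right side of (A.6) is the probability of the corresponding union for the planar vectors $\tilde y_i$. The spherical triangle inequality gives $\langle y_i,y_{i'}\rangle\ge\langle\tilde y_i,\tilde y_{i'}\rangle$, and the norms agree. Slepian's inequality proves the claim.

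Suppose next that $\phi_{j'}-\phi_j>\pi$. Pick $\phi^*\in(\phi_j+\pi/2,\phi_{j'}-\pi/2)$, and let $k$ maximize $f_i(\phi^*)$ over $j\le i\le j'$. Successive angles differ by less than $\pi$, so $f_k(\phi^*)>0$, and hence $j<k<j'$. We show that

$$\min(f_i,f_{i'})\le f_k\quad\text{whenever }j\le i<k<i'\le j'.\tag{A.7}$$

The left side vanishes unless $\phi_{i'}-\phi_i<\pi$. In that case $\tilde y_k=b\tilde y_i+b'\tilde y_{i'}$ with $b,b'>0$. Since $|\phi^*-\phi_i|<3\pi/2$,

$$\langle\tilde y_i,e_{\phi^*}\rangle\le f_i(\phi^*)\le f_k(\phi^*),$$

and likewise for $i'$. Thus $f_k(\phi^*)\le(b+b')f_k(\phi^*)$, so $b+b'\ge1$. Wherever $f_i$ and $f_{i'}$ are both positive, we have $|\phi-\phi_k|<\pi/2$ and $f_k=bf_i+b'f_{i'}$. This proves (A.7).

Let $h_-=\max_{j\le i\le k}f_i$ and $h_+=\max_{k\le i\le j'}f_i$. By (A.7), $\min(h_-,h_+)=f_k$. Therefore

$$q(\max(h_-,h_+))=q(h_-)+q(h_+)-q(f_k).$$

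On the other hand,

$$P\Big(\bigcup_{i=j}^{j'}A_i\Big)\le P\Big(\bigcup_{i=j}^{k}A_i\Big)+P\Big(\bigcup_{i=k}^{j'}A_i\Big)-P(A_k).$$

The induction hypothesis and $P(A_k)=\int q(f_k)$ give (A.6).

*Step 2: comparison with length.* Let $h=\max_if_i$. Since $f_0=f_n=0$,

$$G(h)\le\frac12\sum_{i=1}^n|G(f_i)-G(f_{i-1})|.$$

Unfolding preserves the Gram matrix of each consecutive pair, and the two supports lie in an interval of length $2\pi$. Hence (A.5) gives $\int_{\mathbb R}G(h)\le\sum_id(y_{i-1},y_i)$.

Finally, where $h>0$ we have $h^{-2}=1+G(h)^{-2}$. The inequality $xe^{-x^2/2}\le e^{-1/2}$ with $x=u/G(h)$ gives

$$q(h)=\frac{e^{-u^2/2}}{2\pi}\,e^{-u^2/(2G(h)^2)}\le\frac{\psi(u)}2\,G(h).$$

Substitution in (A.6) proves the lemma. □

**Lemma A.2.** *Let $v\ge1$, $s>0$, $0<\vartheta\le\pi$, and $s'=4(1+v^2)e^{\vartheta v}s$. There is a curve $a\in\mathcal K_2$, vanishing outside $[s,s']$, with*

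$$P\Big(\sup_{s\le t\le s'}\frac{|V_a(t)|}t>v\Big)\ge\vartheta v\,\psi(v).$$

**Proof.** Put $r=v/\sqrt{1+v^2}$, $s_1=s/(1-r)$, and $s_2=s_1e^{\vartheta v}$. Let $a(t)=(t-s)e_0$ on $[s,s_1]$, and

$$a(t)=r\,t\,e_{v^{-1}\log(t/s_1)}\quad\text{on }[s_1,s_2].$$

This spiral has speed $r\sqrt{1+v^{-2}}=1$. The curve then returns radially to the origin at unit speed, arriving at time $(1+r)s_2\le s'$.

With probability $\vartheta/\pi$, one of $\pm Z$ has polar angle in $[0,\vartheta]$. Independently, $r\|Z\|>v$ with probability $e^{-(1+v^2)/2}$. When both occur, the supremum exceeds $v$. □

**Proof of Theorem 3.2.** Take times $0=t_0<\dots<t_{n-1}\le N$ and put $a_i=a(t_i)$. Append $t_n=2N$ and $a_n=0$. Then $\|a_i-a_{i-1}\|\le t_i-t_{i-1}$ for all $i\le n$. Set

$$s_i=\theta+t_i,\qquad y_i=a_i/s_i,\qquad \tau_i=(s_i^2-\|a_i\|^2)^{1/2}.$$

Both sequences $s_i\pm\|a_i\|$ are positive and nondecreasing, so $\tau_i$ is nondecreasing. Moreover,

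$$2\tau_{i-1}\tau_i\cosh d(y_{i-1},y_i)=\tau_{i-1}^2+\tau_i^2-\big\{(s_i-s_{i-1})^2-\|a_i-a_{i-1}\|^2\big\}\le\tau_{i-1}^2+\tau_i^2.$$

Thus $d(y_{i-1},y_i)\le\log(\tau_i/\tau_{i-1})$. These bounds sum to $\log(1+2N/\theta)$. Apply Lemma A.1 to $Z$ and $-Z$, and let the times become dense, to obtain (3.1).

For sharpness, use Lemma A.2 with $\vartheta=\pi$, $s=\theta u^3$, $v=u(1+u^{-3})$, and $N=s'$. For $t\ge s$ we have $vt\ge u(\theta+t)$, so the left side of (3.1) is at least $\pi v\psi(v)$. As $u\to\infty$, both this quantity and the right side of (3.1) are asymptotic to $\pi u\psi(u)$. □

We record a consequence. Let $v\ge1$ and $0<s<s'$. Applying (3.1) with $\theta=s/v^3$, $N=s'$, and $u=v/(1+v^{-3})$ gives

$$P\Big(\sup_{s\le t\le s'}\frac{|V_a(t)|}t>v\Big)\le\Big(1+\frac Cv\Big)\psi(v)\log\frac{3v^3s'}{s}.\tag{A.8}$$

**Proof of Theorem 3.3.** For $0<\delta<1/2$, a *$\delta$-excursion* leaves the origin at a time $s\ge1$, moves at unit speed in a direction $e$ until time $s/\delta$, and returns by time $2s/\delta$. At its turning time, $a(t)/g(t)=re$ with $r\ge1-2\delta$.

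Concatenate such excursions with $\delta\to0$, using a sequence of directions that accumulates at every point of the sphere. Since $W(t)/g(t)\to0$ as $t\to\infty$, the resulting curve has $\Omega_\infty(a)\ge\kappa\|Z\|$ almost surely. This proves the first assertion. The second follows because $\Pi_{l,\infty}$ is nondecreasing in $l$.

For every $a\in\mathcal K_l$ we have $\Omega_\infty(a)\le\kappa\|Z\|+\Delta(\kappa\|Z\|)$, where

$$\Delta(x)=\sup_{t>0}\Big\{\frac{|W(t)|}{g(t)}-x\Big(1-\frac t{g(t)}\Big)\Big\}.$$

Almost surely $|W|/g$ is bounded and vanishes at infinity, while $1-t/g(t)$ is bounded away from zero on bounded intervals. Hence $\Delta(x)\downarrow0$ as $x\to\infty$. The expansion follows from $\|Z\|-\sqrt l\Rightarrow N(0,1/2)$. □

**Proof of Theorem 3.4.** Put $t_j=\exp(2^j)$ and $u_j=u(t_j)$. By monotonicity, (3.2) is equivalent to $\sum_j2^j\psi(u_j)<\infty$.

Suppose the series converges, and let $v_j=\min(u_j,j)-1/j$. For large $j$, (A.8) bounds the probability that $|V_a(t)|>v_jt$ somewhere in $[t_j,t_{j+1}]$ by $C2^j\{\psi(u_j)+\psi(j)\}$. This bound is summable and free of $a$. By the law of the iterated logarithm, almost surely $|W(t)|\le t/j$ on $[t_j,t_{j+1}]$ for all large $j$. As $\kappa\ge1$ and $g(t)\ge t$, the first assertion follows.

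Suppose the series diverges. It still diverges when restricted to those $j$ with $u_j\le j$. For such $j$, put $v_j=u_j(1+1/t_{j-1})$. Then $\psi(v_j)\sim\psi(u_j)$, and $u(t)g(t)\le v_jt$ on $[t_{j-1},t_j]$.

For large $j$, this interval has room for at least $2^j/(Cv_j)$ successive curves from Lemma A.2 with $v=v_j$ and $\vartheta=\pi$. Place all these curves in mutually orthogonal planes. Their crossing events are independent and their probabilities have infinite sum. Hence

$$P\big(|V_a(t)|\le u(t)g(t)\text{ for all }t\ge T\big)=0$$

for every $T$. Anderson's inequality gives the same conclusion for $V_a+W/\kappa$. □

**Proof of Theorem 3.5.** Write $X=V_a+W/\kappa$. The event $\Omega_N(a)>\kappa u$ means that $|X|$ crosses $ug$ before time $N$.

(i) It suffices to treat $u$ larger than a constant depending on $\gamma$. Choose $b>1/2$ and $\theta>0$ with $b+\theta<1-\gamma$. Since $g(t)-t\to1-\gamma$, there is $K=K(\gamma)$ such that $g(t)\ge t+b+\theta$ for $t\ge K$.

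On $(0,K]$, the variance of $X/g$ is at most $\{K/(1+K)\}^{1-2\gamma}<1$. Its expected absolute supremum is at most $C$, by (A.1) and $\gamma<1/2$. The Borell–TIS inequality bounds the probability of a crossing there by $C\psi(u)$.

For later times, put $\eta=\sup_{t>0}(|W(t)|-ub)/t\ge0$. The formula for Brownian motion crossing a line gives $P(\eta>x)\le2e^{-2ubx}$. Since $b>1/2$,

$$Ee^{u\eta}\le C,\qquad P(\eta>u/2)\le2e^{-bu^2}\le C\psi(u).$$

A crossing at $t\ge K$ implies $|V_a(t)|>(u-\eta)(\theta+t)$. On $\{\eta\le u/2\}$ we have $\psi(u-\eta)\le2e^{u\eta}\psi(u)$. Applying (3.1) conditionally on $W$ proves (i).

(ii) Put

$$J=\lceil\log N/(\pi u)\rceil,\qquad t_0=u^7,\qquad D=J^{-1}\log(N/t_0),\qquad t_j=t_0e^{jD}.$$

Then $JD\sim\log N$ and $D\le\pi u$. Also $D/\log u\to\infty$, because $J^{-1}\log N\ge\min(\log N,\pi u/2)$.

For the lower bound let $v=u(1+u^{-7})$, so that $ug(t)\le vt$ for $t\ge t_0$. Define $\vartheta\in(0,\pi]$ by $\vartheta v=D-\log(4+4v^2)\sim D$. Put a curve from Lemma A.2 in each $[t_{j-1},t_j]$, using $J$ orthogonal planes. Independence and Anderson's inequality give

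$$P(\Omega_N(a)\le\kappa u)\le\{1-\vartheta v\psi(v)\}^J\le\exp\{-(1-o(1))\psi(u)\log N\}.$$

For the upper bound, take any $a$. There is no crossing on the intersection of the events

$$\{\Omega_{t_0}(a)\le\kappa u\},\qquad\Big\{\sup_{t\ge t_0}\frac{|W(t)|}t\le u^{-2}\Big\},\qquad\Big\{\sup_{t_{j-1}\le t\le t_j}\frac{|V_a(t)|}t\le u-u^{-2}\Big\}\quad(1\le j\le J).$$

By (i), the first fails with probability at most $C\psi(u)\log u$. By time inversion, the second fails with probability at most $2e^{-u^3/2}$. By (A.8), each of the others fails with probability at most $(1+o(1))D\psi(u)$. All these bounds tend to zero and are uniform in $a$ and $j$. The events are symmetric and convex in $(W,Z)$, so Royen's inequality yields

$$-\log P(\Omega_N(a)\le\kappa u)\le(1+o(1))JD\psi(u)+C\psi(u)\log u=(1+o(1))\psi(u)\log N.$$

(iii) For fixed $x$, let $u^2=2\log\log N-\log\log\log N-\log(2e\pi^2)+2x$. The conditions of (ii) hold and $\psi(u)\log N\to e^{-x}$. Hence $\Pi_{l,N}(\kappa u)\to1-\exp(-e^{-x})$. Inverting this limit proves (iii). □

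**Proof of Theorem 3.6.** Let $v^2=l\{1-(\log N)^{-2/l}\}$, which tends to infinity, and let $S(a)=\sup_{0<t<N}|V_a(t)|/g(t)$. Uniformly in $a$,

$$|\Omega_N(a)-\kappa S(a)|\le\sup_{t>0}|W(t)|/g(t)=O_P(1).$$

It suffices to show that $S(a)\le(1+\epsilon)v$ with probability tending to one uniformly in $a$, and that $S(a)\ge(1-\epsilon)v$ with probability tending to one for suitable curves, for every $\epsilon>0$.

Passing to subsequences, assume that $l^{-1}\log\log N\to b\in[0,\infty]$. If $b=0$, then $v^2\sim2\log\log N$. Otherwise $v\sim x_b\sqrt l$, where $x_b=(1-e^{-2b})^{1/2}$. We have $\|Z\|/\sqrt l\to1$ in probability. A coordinate $U$ of a uniform point on the sphere has density proportional to $(1-x^2)^{(l-3)/2}$, so for fixed $0<x<1$,

$$P(|U|>x)=(1-x^2)^{l/2+o(l)}.\tag{A.9}$$

*Upper bound.* For $b=0$, use Theorem 3.5(i). For $b=\infty$, use $S(a)\le\|Z\|$.

For $0<b<\infty$, fix $\delta\in(0,1)$ and define $t_\delta$ by $t_\delta/g(t_\delta)=\delta$. Times $t\le t_\delta$ contribute at most $\delta\|Z\|$. The curve $a(t)/t$ lies in the unit ball and is 2-Lipschitz in $\log t$. Its image on $[t_\delta,N]$ therefore has a $\delta$-net of $O_\delta(\log N)$ points. By (A.9) and a union bound, for every $x\in(x_b,1)$ we have $S(a)\le(x+\delta)\|Z\|$ with probability tending to one, uniformly in $a$. Let $x\downarrow x_b$ and $\delta\downarrow0$.

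*Lower bound.* The interval $[1,N]$ has room for $n=\lfloor\log N/\log(2/\delta)\rfloor$ successive $\delta$-excursions. Give them independent uniform directions, independent of $Z$. Then

$$S(a)\ge(1-2\delta)\|Z\|\max_{j\le n}|U_j|,$$

where the $U_j$ are independent copies of $U$. If $b>0$, then (A.9) shows that $\max_j|U_j|>x$ with probability tending to one, for every $x<x_b$.

If $b=0$, represent $U_j$ as $\zeta_{j1}/\|\zeta_j\|$ with independent standard normal vectors $\zeta_j$. Since $\log n=o(l)$, we have $\max_j\|\zeta_j\|\sim\sqrt l$ and $\max_j|\zeta_{j1}|\sim\sqrt{2\log n}\sim v$ in probability.

In both cases $S(a)\ge(1-3\delta)v$ with probability tending to one. By Fubini's theorem, some nonrandom choice of directions does at least as well. Since $\delta$ is arbitrary, the theorem follows. □
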